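# Model-Agnostic Watermarking Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore (2026) proved that Gumbel watermarking is near-optimal among model-agnostic schemes when the next-token distributions are i.i.d. We show that when they are only stationary, no sequential scheme is near-optimal. If a scheme tailored to the source can be detected from $n$ tokens, then any scheme fixed in advance may need order $n^2/\log^2 n$ tokens, and Gumbel watermarking with its original detector never needs more. A polynomial loss already appears for a two-state Markov chain, where we find the detection exponent of every memoryless scheme.

## 1 Introduction

A language model writes tokens from an alphabet $\Sigma=\{1,\dots,d\}$. At time $t$ it computes a distribution $P_t\in\Delta(\Sigma)$ and emits a token $A_t$ with that law. A distortion-free watermark couples $A_t$ to secret noise $U_t$ while preserving the law of the text. In the Gumbel scheme of Aaronson (2022), $U_t$ is uniform on $[0,1]^\Sigma$ and
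$$A_t=\operatorname*{arg\,max}_{a\in\Sigma}\frac{P_t(a)}{-\log U_{t,a}}.$$

**Detection.** A model-agnostic detector sees the tokens and the noise, but not $(P_t)$. Aaronson's *exponential detector* sets $V_t=U_{t,A_t}$ and $S_t=-\log(1-V_t)$. It reports a watermark when $\sum_t S_t\ge\tau_\star$, where $\tau_\star$ is calibrated to give false positive rate $\delta$.

Lattimore (2026) replaced $S_t$ by a truncated power law. He showed that when the $P_t$ are independent draws from a permutation-invariant law, no other watermark can be detected from substantially fewer tokens. Thus one scheme is optimal up to logarithms for all such sources at once.

The uncertain positions of a text need not be scattered independently, however. They may come in runs or follow a template. We ask how many tokens a single scheme needs on a dependent source, compared with the best scheme for that source.

**Contribution.** We answer this up to constants for stationary sources on a fixed alphabet with $d\ge3$.

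1. If some scheme is detectable from $n$ tokens with errors $\delta$, then the Gumbel scheme with the exponential detector is detectable from $O(\log(1/\delta)\,n^2/\log^2n)$ tokens with errors $4\delta$ (Theorem 1). No mixing or ergodicity is assumed.
2. No scheme has a better guarantee, even if it adapts to the past and its detector knows the law of the source (Theorem 6).
3. When a fraction $\beta$ of the positions are uncertain and they arrive in Markovian bursts, the detection time is $\beta^{-\alpha+o(1)}$ for an explicit $\alpha\in(1,2]$ that depends on the scheme (Theorem 8). The Gumbel scheme can have $\alpha=2$ while a simple alternative has $\alpha\le4/3+o(1)$.

**Related work.** The closest work is Lattimore (2026), whose framework we extend and whose bound on the inner product of two noise densities we reuse in Lemma 3. With $\bar H$ the mean entropy per token, he also proves $n=\Omega(1/\bar H)$ without independence. Aaronson's detector needs about $1/\bar H^2$ tokens, and Christ et al. (2024) give a comparable guarantee in terms of realised surprisal. Together these suggest a loss that is at most quadratic, but they do not show that any polynomial loss occurs. Huang et al. (2023) obtain the detection time $\log(1/\bar H)/\bar H$ when $P_t$ is constant. Proposition 4 gives a lower bound of this order for all stationary sources in the model-agnostic sequential setting.

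Li et al. (2025a,b) and Bhattacharyya and Bonnerjee (2026) allow $P_t$ to depend on the past. They analyse particular schemes, assuming a lower bound on $1-\max_aP_t(a)$ at every position. Ma (2026) and Blanchet et al. (2026) likewise study detection and localisation for given schemes. Tsur et al. (2025) and Huang et al. (2026) optimise the scheme against the worst member of a class of next-token distributions. We know of no earlier source-by-source comparison with the best scheme under dependence.

Several of our tools are borrowed. Second-moment bounds for hidden sets are standard (Addario-Berry et al., 2010). The random codebook in Section 3 is a soft-covering argument (Wyner, 1975; Hayashi, 2006). The equation defining $\alpha$ is the one that governs random affine recursions (Kesten, 1973) and singular Lyapunov exponents (Derrida and Hilhorst, 1983).

**Notation.** Logarithms are natural, $H(p)$ is the entropy of $p$, and $e_a$ is the Dirac on $a$. We write $\mathrm{KL}$, $\chi^2$ and $\mathrm{TV}$ for the usual divergences. One uniform variable can encode $d$ independent ones, so we take $U_t\in[0,1]$ except when discussing a particular scheme. The uniform law on $[0,1]\times\Sigma$ is $\nu$, and $\|\cdot\|_s$ is the norm of $L^s(\nu)$.

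**Sources and schemes.** A *source* $\mathcal S$ is the law of a stationary sequence $(P_t,A_t)_{t\ge1}$ with two properties.

- Given $P_t$ and all earlier pairs, $A_t$ has law $P_t$.
- For any permutations $\sigma_1,\sigma_2,\dots$ of $\Sigma$, the sequence $(P_t\circ\sigma_t^{-1},\sigma_t(A_t))_{t\ge1}$ also has law $\mathcal S$.

The second property expresses that the detector cannot use the model. When the pairs are independent, it is Lattimore's symmetry assumption. In general $P_t$ may depend on earlier distributions and earlier tokens.

A kernel $\kappa(\cdot\mid u,p)$ on $\Sigma$ is *valid* if $\int_0^1\kappa(\cdot\mid u,p)\,du=p$ for all $p$. A *scheme* chooses a valid kernel $\kappa_t$ at each time, as a measurable function of $(P_s,U_s,A_s)_{s<t}$. It is *memoryless* if it always uses the same kernel. Lattimore's schemes are the memoryless ones.

**Null and alternative hypotheses.** Under $\mathbb P_0$ the text comes from the source and is independent of the i.i.d. uniform noise. By symmetry, the observations $(U_t,A_t)$ are then i.i.d. with law $\nu$.

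Under $\mathbb P_1$, the source draws $P_t$ given the earlier pairs, $U_t$ is a fresh uniform variable, and $A_t\sim\kappa_t(\cdot\mid U_t,P_t)$.

The *detection time* $N(\kappa,\mathcal S,\delta)$ is the least $n$ for which some test based on $(U_t,A_t)_{t\le n}$ has both error probabilities at most $\delta$. The test may depend on $\kappa$ and $\mathcal S$. We write $N_\star(\mathcal S,\delta)$ for the minimum over all schemes.

**Surprisal and information.** Let $\iota_t=-\log P_t(A_t)$ and $\bar H=\mathbb E[\iota_1]=\mathbb E[H(P_1)]$. Under $\mathbb P_1$ the pairs $(P_t,A_t)$ have law $\mathcal S$, and given them $(U_1,\dots,U_n)$ has density
$$\prod_{t=1}^nf_t(u_t\mid u_{<t}),\qquad f_t(u_t\mid u_{<t})=\frac{\kappa_t(A_t\mid u_t,P_t)}{P_t(A_t)}\le e^{\iota_t}.\tag{1}$$
Indeed, the joint law is $\mathcal S$ times this product, and validity makes each $f_t$ a probability density in $u_t$.

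For a valid kernel $\kappa$ and a permutation-invariant law $\xi$ on $\Delta(\Sigma)$, define
$$L_{\kappa,\xi}(u,a)=d\int\kappa(a\mid u,p)\,\xi(dp)\in[0,d],\qquad I(\kappa,\xi)=\int L_{\kappa,\xi}\log L_{\kappa,\xi}\,d\nu .$$
The function $L_{\kappa,\xi}$ is the $\nu$-density of one observation when $P_t\sim\xi$. It equals $1$ when $P_t$ is a uniformly random Dirac.

## 2 Exponential detection

**Theorem 1.** *Let $n\ge2$ and $\delta\in(0,1/4]$, and suppose that $N_\star(\mathcal S,\delta)\le n$. If*
$$m\ge\frac{C\,n^2\log(1/\delta)}{\log^2n},$$
*then the level-$\delta$ exponential detector, applied to $m$ Gumbel-watermarked tokens, misses the watermark with probability at most $4\delta$. One may take $C=1408^2$.*

The proof links both detection problems to the realised surprisal. We first show that surprisal of order $\sqrt m$ is enough for the exponential detector. This is a version of Aaronson's guarantee that holds conditionally on the text.

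**Lemma 2.** *Use the Gumbel scheme, let $m\ge4\log(1/\delta)$, and condition on $(P_t,A_t)_{t\le m}$. If $\sum_{t\le m}\iota_t\ge11\sqrt{m\log(1/\delta)}$, then the exponential detector misses with conditional probability at most $\delta$.*

*Proof.* Let $\eta=\sqrt{\log(1/\delta)/m}\le1/2$. Under the null, $\mathbb E_0[e^{\eta S_t}]=1/(1-\eta)\le e^{\eta+\eta^2}$, so Markov's inequality gives $\tau_\star\le m+2m\eta$.

Given $U_{t,a}=v$, the Gumbel scheme selects $a$ with probability $\prod_{b\ne a}v^{P_t(b)/P_t(a)}=v^{1/P_t(a)-1}$. By (1), the $V_t$ are therefore conditionally independent, and $V_t$ has density $xv^{x-1}$ with $x=e^{\iota_t}$. Hence
$$\mathbb E_1[e^{-\eta S_t}\mid P,A]=\frac{\Gamma(1+\eta)\Gamma(1+x)}{\Gamma(1+x+\eta)}.$$
At $x=1$ this equals $1/(1+\eta)\le e^{-\eta+\eta^2/2}$. Since $(\log\Gamma)''(y)\ge1/y$, its logarithmic derivative in $x$ is at most $-\eta/(1+x+\eta)\le-\eta/(3x)$. The expectation is thus at most $\exp(-\eta+\eta^2/2-\eta\iota_t/3)$, and
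$$\mathbb P_1\Big(\sum_{t\le m}S_t\le m+2m\eta\,\Big|\,P,A\Big)\le\exp\Big(m\eta^2\big(2+\tfrac12-\tfrac{11}3\big)\Big)\le\delta.\qquad\square$$

The next lemma says that a limited amount of surprisal is invisible when the detector cannot guess where it lies.

**Lemma 3.** *Let $(A,z,f)$ be a random triple, where $A\in\Sigma^n$, $z\in[0,\infty)^n$, and $f$ is a probability density on $[0,1]^n$ whose successive conditional densities satisfy $f_t\le e^{z_t}$. Suppose that:*

- *$A$ is uniform and independent of $z$;*
- *$\sum_tz_t\le K$, and each $z_t$ is either zero or at least $\epsilon$;*
- *$\mathbb E[z_t]\le h$ for all $t$.*

*If $U$ is drawn from $f$, then the law $\mathbb Q$ of $(U,A)$ satisfies $\chi^2(\mathbb Q,\nu^n)\le nh^2e^K/\epsilon$.*

*Proof.* Let $(A',z',f')$ be an independent copy and $D=\sum_t\min(z_t,z_t')\le K$. For every $u_{<t}$ we have $\int f_tf_t'\,du_t\le e^{\min(z_t,z'_t)}$. Integrating from the last coordinate to the first gives $\int ff'\le e^D$.

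The density of $\mathbb Q$ at $(u,a)$ is $\mathbb E[d^n\mathbf 1(A=a)f(u)]$, so
$$1+\chi^2(\mathbb Q,\nu^n)=\mathbb E\Big[d^n\mathbf 1(A=A')\int ff'\Big]\le\mathbb E[e^D]\le1+e^K\,\mathbb E[D].$$
The first inequality uses the independence of $(A,A')$ and $(z,z')$. Finally, $\min(z_t,z_t')\le z_tz_t'/\epsilon$, and therefore $\mathbb E[D]\le nh^2/\epsilon$. $\square$

It follows that a source on which any scheme succeeds in $n$ tokens must produce order $\log n$ nats of surprisal per $n$ tokens.

**Proposition 4.** *Let $n\ge2$, $\delta\in(0,1/4]$ and $N_\star(\mathcal S,\delta)\le n$. For every $m\ge128\,n\log(1/\delta)$,*
$$\mathbb P\Big(\sum_{t\le m}\iota_t\le\frac{m\log n}{128\,n}\Big)\le3\delta .$$
*In particular, $\bar H\ge\log(n)/(512n)$.*

*Proof.* Fix a scheme and a test on $n$ observations with both errors at most $\delta$. Put
$$c=\tfrac1{128},\qquad h=\frac{c\log n}n,\qquad\epsilon=n^{-1/4},\qquad K=\log(1/\epsilon).$$

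**Step 1: The low-surprisal event.** Let $b_t=\sum_aP_t(a)\mathbf 1(P_t(a)\le\epsilon)$, the conditional probability that $\iota_t\ge K$. If $\sum_{t\le m}\iota_t\le hm$, then $\iota_t\ge K$ for at most $hm/K=4cm/n$ times $t\le m$. Define
$$B=\Big\{\sum_{t\le m}\iota_t\le hm\ \text{ and }\ \sum_{t\le m}b_t\le\frac{10cm}n\Big\}.$$
Since $\log(1/\delta)\le cm/n$, Lemma 13 gives $\mathbb P(\sum_{t\le m}\iota_t\le hm)\le\mathbb P(B)+\delta$. It suffices to prove that $\mathbb P(B)\le2\delta$, and we may assume $\mathbb P(B)>0$.

**Step 2: A random window.** Draw $m$ pairs from the source and an independent shift $s$, uniform on $\{0,\dots,m-n\}$. Then draw $U_1,\dots,U_n$ from the density (1) computed from the window $(P_{s+t},A_{s+t})_{t\le n}$. By stationarity, $(U_t,A_{s+t})_{t\le n}$ has the law of the first $n$ observations under $\mathbb P_1$. Let $\mathbb Q$ be its law given $B$.

The shift takes at least $m/2$ values, so for each $t\le n$,
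$$\mathbb E[\iota_{s+t}\mid B]\le2h,\qquad\mathbb E[b_{s+t}\mid B]\le20c/n.\tag{2}$$

**Step 3: The window is close to the null.** Call $t$ *flat* if $q_t=P_{s+t}(A_{s+t})\ge1-\epsilon$. At a flat time all other tokens have probability at most $\epsilon$, so $1-q_t\le b_{s+t}$. Moreover, $f_t\le1/q_t$ implies $\min(f_t,1)\ge q_tf_t$. Thus $f_t$ is within total variation $1-q_t$ of the uniform density.

Replace $f_t$ by $1$ at every flat time. By a sequential coupling and (2), this moves $\mathbb Q$ by at most $20c$ in total variation.

Next condition on $G=B\cap\{\sum_{t\le n}\iota_{s+t}\le K\}$. By (2) and Markov's inequality, this costs at most another $2hn/K=8c$. It also leaves $\mathbb E[\iota_{s+t}\mid G]\le4h$.

Set $z_t=0$ at flat times and $z_t=\iota_{s+t}\ge1-q_t>\epsilon$ otherwise. Both $G$ and $z$ are unchanged by relabelling the tokens at each time. Symmetry therefore makes the text in the window uniform and independent of $z$, conditionally on $G$. By Lemma 3, the modified law has $\chi^2$-divergence from $\nu^n$ at most
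$$n(4h)^2\sqrt n=\frac{16c^2\log^2n}{\sqrt n}\le36c^2 .$$
Lemma 12 now gives $\mathrm{TV}(\mathbb Q,\nu^n)\le20c+8c+3c<1/4$.

Under $\mathbb Q$ the test consequently misses with probability at least $1-\delta-1/4\ge1/2$. Its overall miss probability is at most $\delta$, so $\mathbb P(B)\le2\delta$. The last claim follows from $m\bar H\ge(1-3\delta)hm$. $\square$

*Proof of Theorem 1.* Since $n\ge\log^2n$, the length $m$ meets the requirements of Lemma 2 and Proposition 4. With probability at least $1-3\delta$,
$$\sum_{t\le m}\iota_t>\frac{m\log n}{128n}\ge11\sqrt{m\log(1/\delta)}.$$
On this event, Lemma 2 bounds the miss probability by $\delta$. $\square$

**Example 5 (periodic runs).** Let $k=\lceil2\log_dn\rceil$ with $n$ large. Take a source with period $\lfloor n/2\rfloor$ and a uniformly random phase. In each period, $P_t$ is uniform on $\Sigma$ for $k$ consecutive times and is an independent random Dirac otherwise.

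Under the Gumbel scheme, the first $n$ tokens contain $k$ consecutive times at which $A_t=\arg\max_aU_{t,a}$. Under the null this has probability at most $nd^{-k}\le1/n$. For fixed $d$ we have $\bar H=O(\log(n)/n)$, so Proposition 4 has the right order.

## 3 Lower bounds

Theorem 1 is far weaker than the guarantee for independent sources. We now show that no other scheme or detector improves it.

**Theorem 6.** *For every $d\ge3$ there are $c_d>0$ and $n_d$ with the following property. For every scheme $\kappa$, every $n\ge n_d$ and every $\delta\in[1/n,1/32]$, there exist a source $\mathcal S$, driven by a finite-state Markov chain, and a memoryless scheme $\kappa^\star$ such that*
$$N(\kappa^\star,\mathcal S,1/n)\le n\qquad\text{and}\qquad N(\kappa,\mathcal S,4\delta)\ge\frac{c_d\,n^2\log(1/\delta)}{\log^2n}.$$

We first find two laws for which no kernel is simultaneously optimal. With independent positions, the resulting gap in information is only a constant factor. We then hide the uncertain positions with a code whose rate lies inside the gap. The better scheme carries enough information for the detector to find those positions, and the worse one does not.

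For $\theta\in(0,1/2)$, let $\xi_{\theta,1}$ be the law of $p_{a,b}=(1-\theta)e_a+\theta e_b$, where $(a,b)$ is a uniform ordered pair of distinct tokens. Let $p_\circ$ be the uniform distribution on $\Sigma$. Given $\rho\in(0,1)$, let $\xi_{\theta,2}$ draw from $\xi_{\theta,1}$ with probability $\rho$ and return $p_\circ$ otherwise.

**Lemma 7.** *For $d\ge3$ there are $\rho\in(0,1)$, an open interval $\Theta\subset(0,1/2)$ and constants $0<I_-<I_+$ such that the following hold for all $\theta\in\Theta$.*

*(a) Every valid kernel $\kappa$ satisfies $\frac12\sum_{j=1}^2I(\kappa,\xi_{\theta,j})\le I_-$.*

*(b) There are valid kernels $\kappa_{\theta,1},\kappa_{\theta,2}$ with $\frac12\sum_{j=1}^2I(\kappa_{\theta,j},\xi_{\theta,j})\ge I_+$. Their behaviour at $p_\circ$ depends on neither $\theta$ nor $j$.*

*Proof.* We work at $\theta=1/d$, writing $\xi_j=\xi_{1/d,j}$, and perturb at the end.

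**Step 1: A linear program.** A *rule* $\phi$ assigns to each of the distributions $p_{a,b}$ and $p_\circ$ a token in its support. Let $\mathcal M$ be the polytope of laws $\mu$ on rules under which $\phi(p)\sim p$ for each such $p$. Write $\phi\xi_j$ for the law of $\phi(P)$ when $P\sim\xi_j$, and define the linear functions
$$J_j(\mu)=\log d-\mathbb E_{\phi\sim\mu}[H(\phi\xi_j)].$$
Using $u$ to draw $\phi\sim\mu$ gives a valid kernel with $I(\kappa,\xi_j)=J_j(\mu)$. At all other distributions the kernel can ignore $u$.

Conversely, given a valid $\kappa$, draw $U$ and then draw each $\phi(p)$ from $\kappa(\cdot\mid U,p)$. The law $\mu$ of $\phi$ lies in $\mathcal M$. Concavity of entropy gives, for both $j$,
$$I(\kappa,\xi_j)=\log d-\mathbb E\big[H(\mathbb E[\phi\xi_j\mid U])\big]\le J_j(\mu).$$
So at $\theta=1/d$ it is enough to show that $J_1$ and $J_2$ have no common maximiser.

**Step 2: The maximisers of $J_2$.** Let $v=\phi(p_\circ)$. For each rule, as $\rho\to0$,
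$$\frac{H(\phi\xi_2)}{\rho\log(1/\rho)}=\frac{H((1-\rho)e_v+\rho\,\phi\xi_1)}{\rho\log(1/\rho)}\longrightarrow1-\phi\xi_1(v).$$
As $\mathcal M$ has finitely many vertices, we can fix $\rho$ so small that every maximiser of $J_2$ also maximises $\mathbb E_\mu[\phi\xi_1(v)]$.

We have $\phi\xi_1(v)\le2/d$, with equality exactly when every pair containing $v$ returns $v$. Equality holds for the *boost* rule, in which $\phi(p_{a,b})=b$ if and only if $b=v$. Choosing $v$ uniformly makes this an element of $\mathcal M$.

Hence, under any maximiser of $J_2$, all $d-1$ pairs $(a,v)$ almost surely return their less likely token. Under every $\mu\in\mathcal M$, the expected number of pairs that do so is $\theta d(d-1)=d-1$. No other pair can therefore do so, and the maximiser is supported on boost rules.

**Step 3: Boost rules do not maximise $J_1$.** For a boost rule, $\phi\xi_1$ puts mass $2/d$ on $v$ and mass $(d-2)/(d(d-1))$ on each other token. Its squared masses sum to $1/(d-1)$. For $d\ge3$ it is not uniform on its support, so strict Jensen gives $H(\phi\xi_1)>\log(d-1)$.

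Compare the *veto* rule, in which $\phi(p_{a,b})=b$ if and only if $a=v$. A uniform $v$ again gives an element of $\mathcal M$. Now $\phi\xi_1$ is uniform on $\Sigma\setminus\{v\}$, so its entropy is $\log(d-1)$ and $J_1$ is strictly larger. Thus
$$\max_{\mathcal M}(J_1+J_2)<\max_{\mathcal M}J_1+\max_{\mathcal M}J_2 .$$
Since $\xi_1$ does not charge $p_\circ$, the two optimal kernels can be made to agree there.

**Step 4: Perturbation.** A kernel for parameter $\theta$ can be converted to one for $\theta'$ by passing its output through a maximal coupling of the two versions of $p_{a,b}$. This leaves the kernel at $p_\circ$ unchanged and moves each $L_{\kappa,\xi}$ by at most $2|\theta-\theta'|$ in $L^1(\nu)$. The functional $\int L\log L\,d\nu$ is uniformly continuous in $L^1(\nu)$ on $[0,d]$-valued functions. The strict gap therefore persists, uniformly over kernels, on an interval around $1/d$. $\square$

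*Proof of Theorem 6.* All constants in this proof depend only on $d$. Let $R=(I_-+I_+)/2$ and $\omega=(I_+-I_-)/6$. By Lemmas 7 and 14, we can fix $\gamma\in(0,1/2]$ such that, for every $\theta\in\Theta$ and every valid kernel $\bar\kappa$,
$$\frac12\sum_j\int L_{\bar\kappa,\xi_{\theta,j}}^{1+\gamma}\,d\nu\le1+\gamma(R-2\omega),\tag{3}$$
$$\frac12\sum_j\int L_{\kappa_{\theta,j},\xi_{\theta,j}}^{1-\gamma}\,d\nu\le1-\gamma(R+2\omega).\tag{4}$$
Set
$$\ell=\lfloor n/2\rfloor,\qquad K=\frac{2\log n}{\gamma\omega},\qquad\beta=K/\ell,\qquad M=\lceil e^{RK}\rceil,$$
and take $n$ large enough that $\beta<1$.

**Step 1: A random source.** Arrange $n^2\ell$ *phases* in a cycle, divided into $n^2$ consecutive blocks of length $\ell$. Give the phases distinct parameters $\theta_i\in\Theta$. A *design* consists of a label $j_i\in\{1,2\}$ for each phase and a list of $M$ words in $\{0,1\}^\ell$ for each block. We choose the labels uniformly and the letters of the words as Bernoulli$(\beta)$ variables, all independently.

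A design defines a source as follows. Start at a uniform phase and advance one phase per token. On each visit to a block, including the initial one, select a word uniformly from its list. At phase $i$, draw $P_t$ afresh from $\xi_{\theta_i,j_i}$ if the current letter is $1$, and let $P_t$ be a uniformly random Dirac otherwise. The phase and the index of the selected word form a stationary finite-state Markov chain. Symmetry holds because each draw is permutation invariant.

**Step 2: The tailored scheme.** Let $\kappa^\star$ use $\kappa_{\theta_i,j_i}$ on the two-point distributions with parameter $\theta_i$, and the common behaviour from Lemma 7(b) at $p_\circ$. Elsewhere it ignores $u$. This is a single valid kernel because the $\theta_i$ are distinct. Write $L_i=L_{\kappa^\star,\xi_{\theta_i,j_i}}$.

A *candidate* consists of a block, a word from its list, and a starting time in $\{1,\dots,\ell\}$. Its score is the product of $L_i(U_t,A_t)$ over the positions where the word has a $1$, with phases aligned to that starting time. There are at most $n^3M$ candidates, and each score has null mean $1$. Report a watermark if some score is at least $n^4M$. The false positive rate is at most $1/n$.

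Under the alternative, the first $n$ times contain a complete block, so one candidate is correct. After averaging over the design, its score $\Lambda$ is a product of $\ell$ independent factors. By (4) and Markov's inequality,
$$\mathbb P(\Lambda<n^4M)\le(n^4M)^\gamma\big(1-\beta\gamma(R+2\omega)\big)^\ell\le(2n^4)^\gamma e^{-2\gamma\omega K}\le2/n^2 .$$
With probability at least $1-2/n$ over the design, the miss probability is therefore at most $1/n$.

**Step 3: One block under the given scheme.** Now run $\kappa$ for $m$ steps, where $n\le m\le n^2$. Given the initial phase, these times split into at most $m/\ell+2$ segments, lying in distinct blocks. Fix a segment. Condition on the initial phase and on all $(P_t,U_t,A_t)$ before the segment. The labels and words of the current block are independent of this information.

Let $\Lambda_w$ be the density of the segment's observations, relative to the null, given the labels and the selected word $w$. It does not depend on the rest of the list. Given the design, the density of the observations is
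$$Z=\frac1M\sum_{k=1}^M\Lambda_{w_k}.$$
Let $\bar\Lambda$ be the average of $\Lambda_w$ over a Bernoulli$(\beta)$ word, with the labels fixed. Below, integrals are against the null and expectations are over labels and words. Symmetry of the list and Jensen's inequality over $w_2,\dots,w_M$ give
$$\mathbb E\int Z\log Z=\mathbb E\int\Lambda_{w_1}\log Z\le\mathbb E\int\bar\Lambda\log\bar\Lambda+\mathbb E\int\Lambda_w\log\Big(1+\frac{\Lambda_w}{M\bar\Lambda}\Big).\tag{5}$$

Under $\bar\Lambda$ each letter is independent of the past. Each observation therefore has conditional density $1-\beta+\beta L$ for some density $L\le d$. By the chain rule and $\mathrm{KL}\le\chi^2$, the first term on the right of (5) is at most $d\beta^2\ell$.

For the second term, factor $\Lambda_w$ into successive conditional densities. A factor equals $1$ if the letter is $0$. Otherwise it equals $L_{\bar\kappa,\xi_{\theta_i,j_i}}$, where $\bar\kappa$ is the conditional average of $\kappa_t$ given the earlier observations, letters and labels. This average is a valid kernel, and it does not depend on the current or later letters and labels. Integrating backwards in time and using (3) yields
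$$\mathbb E\int\Lambda_w^{1+\gamma}\le\big(1+\beta\gamma(R-2\omega)\big)^\ell\le e^{\gamma(R-2\omega)K}.$$
We also have $\mathbb E\int\Lambda_w\bar\Lambda^{-\gamma}=\mathbb E\int\bar\Lambda^{1-\gamma}\le1$. By $\log(1+x)\le(2/\gamma)x^{\gamma/2}$ and Cauchy–Schwarz, the second term of (5) is at most
$$\frac2\gamma M^{-\gamma/2}\Big(\mathbb E\int\Lambda_w^{1+\gamma}\Big)^{1/2}\Big(\mathbb E\int\Lambda_w\bar\Lambda^{-\gamma}\Big)^{1/2}\le\frac2\gamma e^{-\gamma\omega K}=\frac2{\gamma n^2}.$$

**Step 4: Choosing the design.** For a given design, let $\mathrm{KL}_m$ be the relative entropy between $\mathbb P_1$ and $\mathbb P_0$ on the first $m$ observations. The null is a product measure. By the chain rule and convexity, $\mathrm{KL}_m$ is at most the expected sum of the conditional divergences $\int Z\log Z$ from Step 3. Averaging over the design gives, for a constant $C_1\ge1$,
$$\mathbb E[\mathrm{KL}_m]\le\Big(\frac m\ell+2\Big)\Big(\frac{dK^2}\ell+\frac2{\gamma n^2}\Big)\le\frac{C_1m\log^2n}{n^2}.$$

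Take $c_d=1/(25C_1)$ and $m=\lceil c_dn^2\log(1/\delta)/\log^2n\rceil$. This lies in $[n,n^2]$ for large $n$. With probability at least $1/2$ over the design,
$$\mathrm{KL}_m\le4C_1c_d\log(1/\delta)<\tfrac15\log(1/\delta)\le\log\frac1{16\delta}.$$
Some design satisfies both this inequality and the conclusion of Step 2. For that design, Lemma 12 shows that the errors of any test on $m$ observations sum to more than $8\delta$. Hence $N(\kappa,\mathcal S,4\delta)>m$. $\square$

## 4 Bursts of entropy

The source in Theorem 6 is built for the purpose. For the Gumbel scheme, a polynomial loss occurs under a much simpler kind of dependence.

Fix a persistence $r\in[0,1)$ and a permutation-invariant law $\xi$. Let $X_1$ be Bernoulli$(\beta)$. At each step, $X_t$ keeps its value with probability $r$ and is otherwise *refreshed* by a new Bernoulli$(\beta)$ draw. The source $\mathcal S_\beta$ draws $P_t$ afresh from $\xi$ when $X_t=1$, and uses a uniformly random Dirac otherwise. At $r=0$ this is the setting of Lattimore's "rare high entropy" example, where the detection exponent is $2$.

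For a valid kernel with $L=L_{\kappa,\xi}$, define
$$\alpha(\kappa)=\max\{s\in[1,2]:r\|L\|_s\le1\}.$$
If $L$ is not almost surely $1$, then $\|L\|_s$ is continuous and strictly increasing from $\|L\|_1=1$, so $\alpha(\kappa)\in(1,2]$.

**Theorem 8.** *Fix $r$, $\xi$, $\delta\in(0,1/4)$ and a memoryless scheme $\kappa$ for which $L$ is not almost surely $1$. As $\beta\to0$,*
$$N(\kappa,\mathcal S_\beta,\delta)=\beta^{-\alpha(\kappa)+o(1)}.$$

*Proof.* Write $\alpha=\alpha(\kappa)$.

**Step 1: Lower bound.** Fix $s\in(1,\alpha)$, so that $r\|L\|_s<1$. Let $\pi_t$ be the $\mathbb P_1$-probability that $X_t=1$ given the observations before time $t$. The next observation has conditional density $1-\pi_t+\pi_tL$. By Bayes' rule,
$$\pi_{t+1}=(1-r)\beta+r\pi_t^+,\qquad\pi_t^+=\frac{\pi_tL(U_t,A_t)}{1-\pi_t+\pi_tL(U_t,A_t)}.$$
Convexity of $x\mapsto x^{1-s}$ bounds the conditional mean of $(\pi_t^+)^s$:
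$$\pi_t^s\int_{L>0}L^s(1-\pi_t+\pi_tL)^{1-s}\,d\nu\le\pi_t^s\big((1-\pi_t)\|L\|_s^s+\pi_t\big)\le\pi_t^s\|L\|_s^s .$$
Let $y_t=\mathbb E_1[\pi_t^s]^{1/s}$. Minkowski's inequality gives $y_{t+1}\le\beta+r\|L\|_s\,y_t$. Since $y_1=\beta$, we obtain $y_t\le\beta/(1-r\|L\|_s)$ for all $t$.

By the chain rule and $\mathrm{KL}\le\chi^2$, the relative entropy of $n$ observations is at most
$$d\sum_{t\le n}\mathbb E_1[\pi_t^2]\le nd\Big(\frac\beta{1-r\|L\|_s}\Big)^s.$$
Lemma 12 requires this to be at least $\log(1/(4\delta))$, so $n=\Omega(\beta^{-s})$.

**Step 2: A telltale window.** Suppose that $\alpha<2$. Then $(rL)^\alpha$ is a probability density. The function $s\mapsto\int(rL)^s\,d\nu$ is convex, with value $r<1$ at $s=1$ and value $1$ at $s=\alpha$. Its derivative
$$\mu=\int(rL)^\alpha\log(rL)\,d\nu$$
at $\alpha$ is therefore positive.

Fix $\epsilon>0$, put $k=\lceil(1+\epsilon)\log(1/\beta)/\mu\rceil$, and define
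$$E=\Big\{\beta^{-1}\le\prod_{t\le k}rL(U_t,A_t)\le\beta^{-1-2\epsilon}\Big\}.$$
If the observations were i.i.d. with density $(rL)^\alpha$, the law of large numbers would give $E$ probability tending to $1$. A change of measure shows that $\mathbb P_0(E)\ge\frac12\beta^{\alpha(1+2\epsilon)}$ for small $\beta$.

The chain is $0$ throughout the window with probability at least $1-k\beta$. It is $1$ throughout with probability at least $\beta r^k$. Thus, for small $\beta$,
$$\mathbb P_1(E)\ge(1-k\beta)\mathbb P_0(E)+\beta\,\mathbb E_0\Big[\mathbf 1_E\prod_{t\le k}rL(U_t,A_t)\Big]\ge\tfrac32\mathbb P_0(E).$$
By Chebyshev's inequality, counting occurrences of $E$ in $O(1/\mathbb P_0(E))$ independent windows gives a test with errors at most $\delta/2$.

If $\alpha=2$, take instead $k=1$ and $E=\{L(U_1,A_1)>1\}$. Then $\mathbb P_1(E)-\mathbb P_0(E)$ is a positive multiple of $\beta$, and $O(\beta^{-2})$ independent windows suffice.

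**Step 3: Making the windows independent.** Separate the windows by gaps of $\lceil\log^2(1/\beta)\rceil$ tokens. There are polynomially many windows in $1/\beta$, so every gap contains a refresh with probability $1-o(1)$. Given this event, the windows are independent and each has its stationary law. The total length is at most $\beta^{-\alpha(1+2\epsilon)+o(1)}$. Letting $\epsilon\downarrow0$ and $s\uparrow\alpha$ proves the theorem. $\square$

**Remark 9.** Memory does not improve the best exponent $\alpha_\star=\inf_\kappa\alpha(\kappa)$. For a scheme with memory, Step 1 applies with $L$ replaced at time $t$ by $L_{\bar\kappa,\xi}$. Here $\bar\kappa$ is the average of $\kappa_t$ given the earlier observations and $X_t=1$. For $s<\alpha_\star$, Hölder interpolation between the norms of order $1$ and $\alpha_\star$ bounds $r\|L_{\bar\kappa,\xi}\|_s$ away from $1$, uniformly over valid kernels.

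**Example 10 (bursts of fair choices).** Let $\xi$ choose a uniform pair of tokens and give each probability $1/2$. Under the Gumbel scheme, $L(u,a)$ is $2/(d-1)$ times the number of $b$ with $u_b<u_a$. Hence $\|L\|_s\to2(1+s)^{-1/s}$ as $d\to\infty$.

In this limit, the exponent stays at $2$ for $r\le\sqrt3/2$. Beyond that point it solves $(2r)^\alpha=1+\alpha$, and it tends to $1$ as $r\to1$.

**Example 11 (bursts of biased choices).** Let $\xi=\xi_{\theta,1}$. With shared noise, the Gumbel scheme selects $a$ under both $p$ and $q$ with probability
$$\Big(\sum_b\max\big\{p(b)/p(a),\,q(b)/q(a)\big\}\Big)^{-1},$$
provided $p(a)q(a)>0$ (Moulton and Jiang, 2018). Also, $\|L\|_2^2$ is $d$ times the probability that two independent draws from $\xi$ lead to the same token. The two ordered pairs can coincide, be reversed, or share one token in four ways. Summing these cases gives
$$\|L_{\rm Gumbel}\|_2^2=\frac{1+2\theta+(d-2)g(\theta)}{d-1},\qquad g(\theta)=\frac{1-\theta}{1+\theta}+\frac\theta{2-\theta}+\frac{2\theta(1-\theta)}{1-\theta+\theta^2}.$$

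Compare the veto scheme that, at $p_{a,b}$, outputs $a$ unless $U_{t,a}<\theta$. Here $V_t$ has density $\mathbf 1(v\ge\theta)+\theta$, so Jensen's inequality gives
$$\|L_{\rm veto}\|_s^s\ge(1-\theta)(1+\theta)^s+\theta^{1+s}.$$

Take $\theta=0.1$, $d\ge100$ and $r=29/30$, so that bursts last about thirty tokens. Then
$$\|L_{\rm Gumbel}\|_2^2<1.07<r^{-2},\qquad\|L_{\rm veto}\|_{1.7}^{1.7}>1.06>r^{-1.7}.$$
Every detector for the Gumbel scheme needs $\beta^{-2+o(1)}$ tokens, whereas the veto scheme needs fewer than $\beta^{-1.7}$ for small $\beta$.

For a larger separation, take $r=1/\|L_{\rm Gumbel}\|_2$, so that the Gumbel exponent is $2$. Since $g(\theta)=1+\theta/2+O(\theta^2)$,
$$\log\frac1r=\frac{(d+2)\theta}{4(d-1)}+O(\theta^2),\qquad\log\|L_{\rm veto}\|_s\ge\Big(1-\frac1s\Big)\theta-O(\theta^2).$$
The veto exponent is therefore at most $4/3+o(1)$ as $\theta\to0$ and $d\to\infty$.

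## 5 Comparing the bounds

Fix $d\ge3$. For large $n$ and $\delta\in[1/n,1/32]$, Theorems 1 and 6 give
$$\inf_\kappa\ \sup_{\mathcal S:\,N_\star(\mathcal S,\delta)\le n}N(\kappa,\mathcal S,4\delta)=\Theta\left(\frac{n^2\log(1/\delta)}{\log^2n}\right).$$
The order is unchanged if the competing scheme, the fixed scheme, or both must be memoryless. It is also unchanged if the detector of the fixed scheme must be chosen without knowing the source. Aaronson's original scheme and detector attain it in all these cases.

The miss probability in Theorem 1 cannot be pushed below order $\delta$. A stationary source may have probability of that order of producing only Dirac distributions.

## 6 Discussion

**The power law detector.** Theorem 1 fails if the exponential detector is replaced by the power law detector. Consider Example 5 with $d$ and $\delta$ fixed. A fraction $O(\log(n)/n)$ of the positions are uncertain, and $V_t$ has density at most $d$ there. Resampling $V_t$ at those positions turns the power law statistic into a null copy and changes it by $O(m\log(n)/n)$ in $L^1$.

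The null statistic is asymptotically normal on the scale $\sqrt{m\log m}$ (Lattimore, 2026, Section 6). When $m$ is any constant multiple of $n^2/\log^2n$, the change is negligible on that scale, so the power tends to $\delta$. Lattimore reports that the exponential detector did slightly better on language data. Our comparison is consistent with that report, but we have run no experiments.

**The logarithm.** A detector that knows where the uncertain tokens lie can need only a constant amount of surprisal. A model-agnostic detector needs order $\log n$, because stationarity leaves $n$ equally plausible places to look. The threshold $\log(n)/n$ and the runs in Example 5 resemble the influence theorem of Kahn et al. (1988) and its extremal tribes function. Our proof does not use that theorem.

**Scope.** The constant in Theorem 1 is universal, while the constants in Theorem 6 depend on $d$. All our results concern schemes that use fresh noise for each token and are valid given the past. They do not cover samplers that generate several complete continuations and choose among them.

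**Two-state sources.** Example 11 shows that the supremum of $\alpha(\mathrm{Gumbel})/\alpha_\star$, over $d$, $r$ and $\xi$, lies between $3/2$ and $2$. We have not determined its value.

## A Technical inequalities

**Lemma 12** (Tsybakov, 2008, Chapter 2). *For probability measures $\mathbb Q\ll\mathbb P$, we have $\mathrm{KL}(\mathbb Q,\mathbb P)\le\chi^2(\mathbb Q,\mathbb P)$ and $\mathrm{TV}(\mathbb Q,\mathbb P)\le\frac12\sqrt{\chi^2(\mathbb Q,\mathbb P)}$. Every event $E$ satisfies the Bretagnolle–Huber inequality*
$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb Q,\mathbb P)}.$$

**Lemma 13.** *Let $Y_1,\dots,Y_m\in\{0,1\}$ be adapted to a filtration $(\mathcal G_t)$, and let $b_t=\mathbb E[Y_t\mid\mathcal G_{t-1}]$. With probability at least $1-\delta$,*
$$\sum_tb_t\le2\sum_tY_t+2\log(1/\delta).$$

*Proof.* We have $\mathbb E[e^{-Y_t}\mid\mathcal G_{t-1}]=1-(1-e^{-1})b_t\le e^{-b_t/2}$. Hence $\exp(\sum_t(b_t/2-Y_t))$ has mean at most $1$, and Markov's inequality applies. $\square$

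**Lemma 14.** *There is a constant $C_d$ such that every $\nu$-density $L\le d$ and every $|\gamma|\le1/2$ satisfy*
$$\int L^{1+\gamma}\,d\nu\le1+\gamma\int L\log L\,d\nu+C_d\gamma^2.$$

*Proof.* The second derivative of $\gamma\mapsto x^{1+\gamma}$ is $x^{1+\gamma}\log^2x$, which is bounded for $x\in(0,d]$ and $|\gamma|\le1/2$. Apply Taylor's theorem at $\gamma=0$ and integrate. $\square$
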